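\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spa}{sp}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newtheorem{prob}{Problem}[section]
\newtheorem{ques}{Question}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\title{Convolution Rank Minimization Is NP-Hard, Even Approximately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of completing a partially observed time series so that its \emph{convolution rank} is minimum. With a full-size kernel, this is the $\ell_0$ problem for the discrete Fourier transform from which compressed sensing started. The problem is commonly called NP-hard, but the reductions cited for this claim design their own sensing matrix, whereas here only the rows of a fixed matrix can be chosen. We prove that for univariate series of length $m$ the minimum is NP-hard to approximate within $2^{(\log m)^{1-\varepsilon}}$. This remains true when the fraction of missing entries is within a factor $m^{\delta}$ of the bound under which convex programming succeeds, and the same factor is NP-hard for Hankel and Toeplitz matrix completion. The main tool is an embedding that simulates arbitrary linear equations by sampling alone. It also shows that every sparse recovery problem of size $S$ is, up to a factor $1\pm\delta$, a completion problem with $0/1$ observations and length $S^{O(\log\log S)}$. Finally, we prove that exact minimization is NP-hard even for \emph{forecasting}, where the history is complete.
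\end{abstract}

\section{Introduction}

Can the simplest explanation of an incomplete time series be computed? Liu and Zhang~\cite{LZ} measure the simplicity of a series $x$ of length $m$ by its \emph{convolution rank} $r_k(x)=\rank\mathcal A_k(x)$. Here $k\le m$ is the kernel size, and the columns of the $m\times k$ matrix $\mathcal A_k(x)$ are the first $k$ circular shifts of $x$. Forecasting and the recovery of missing values then become one problem.

\begin{prob}[Convolution Rank Minimization]\label{pb:crm}
Given a sampling set $\Omega\subset\Z_m$, real observations $y(t)$ for $t\in\Omega$, and a kernel size $k$, solve
\[
\min_x\ r_k(x)\quad\textrm{s.t.}\quad x(t)=y(t),\ \forall t\in\Omega .
\]
\end{prob}

\emph{Forecasting} is the case $\Omega=\{0,\dots,p-1\}$, and \emph{arbitrary sampling} is the general case. For $k=m$ the objective is the number of nonzero Fourier coefficients of $x$. Problem~\ref{pb:crm} is then, with time and frequency exchanged, the program $(P_0)$ of Cand\`es, Romberg and Tao~\cite{CRT}.

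Both papers replace the problem by a convex relaxation. For $k=m$, it is shown in~\cite{LZ} that the relaxation recovers a target of convolution rank $r$ from any sampling set whose density $\rho_0=|\Omega|/m$ satisfies
\begin{equation}\label{eq:bound}
\rho_0>1-O(1/r).
\end{equation}
This is a demanding condition, and one would like to know whether some other efficient method could do without it.

\begin{ques}[Computational Complexity]\label{q}
Is Problem~\ref{pb:crm} NP-hard? If it is, does it become tractable when an approximate minimum suffices, when the sampling is almost as dense as~\eqref{eq:bound}, or when only the future is missing?
\end{ques}

The first part is raised in~\cite[Section 3.4]{LZ}, where hardness is inferred from that of finding the sparsest vector in an affine subspace~\cite{Nat}. But Problem~\ref{pb:crm} with $k=m$ is a \emph{special case} of that problem, so no hardness follows. The reductions for sparse vectors~\cite{Nat,ABSS,AK} write a combinatorial instance into the columns of a matrix. In Problem~\ref{pb:crm} the entries of the matrix are fixed, and none of its $m$ columns can be forbidden. Moreover, the null space is invariant under cyclic shifts, so any gadget comes with all of its translates.

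Other nearby results avoid this difficulty. Hardness of matrix completion~\cite{Pee} and of structured low-rank approximation (see~\cite{GU}) concerns unstructured matrices or general affine structures. Plaisted~\cite{Pla} encodes satisfiability by roots of unity, but their order is exponential in the input size, while a time series is written out in full. Forecasting is a Reed--Solomon decoding problem over $\C$. Over finite fields such decoding is NP-hard~\cite{GV,GGG}, even at distance $n^{\alpha}$ below the covering radius for length $n$ and any $\alpha<1/2$~\cite{WZ}. Those reductions, however, choose the evaluation points, that is, the columns. To our knowledge, no hardness proof for Problem~\ref{pb:crm} has appeared.

Our approach is to let the sampling set create the dictionary. We fix many subgroups $V_i$ of $\Z_m$ and observe zeros outside their union. We prove that every sparse completion then splits into sparse pieces, one on each $V_i$. Observations on the intersections of the subgroups impose linear equations on the pieces, and these equations can be chosen freely. The main contributions are as follows.

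\begin{itemize}
\item[$\diamond$] Problem~\ref{pb:crm} is NP-hard to approximate within $2^{(\log m)^{1-\varepsilon}}$, even when $\rho_0\ge 1-m^{\delta}/r$. The same factor is NP-hard for Hankel and Toeplitz matrix completion, where frequencies are not confined to a grid.
\item[$\diamond$] Fourier sampling is universal. Every $\ell_0$ minimization problem embeds in Problem~\ref{pb:crm}, with its optimum preserved up to scaling and a factor $1\pm\delta$.
\item[$\diamond$] Forecasting with minimum convolution rank is NP-hard, even when the history has only two nonzero entries.
\end{itemize}

Section~\ref{sec:pre} fixes notation and states the tools. Section~\ref{sec:main} presents and discusses the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:con} lists what remains open.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Summary of Main Notations}

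A function $f:G\to\C$ on a finite abelian group has an expansion $f=\sum_\xi\hat f(\xi)\chi_\xi$ in characters. Its \emph{spectrum} is $\supp\hat f$, and $\spa(f)=|\supp\hat f|$. The indicator of a set $A$ is $\one_A$. Logarithms are to base $2$. We use four standard facts.
\begin{itemize}
\item[(F1)] Restriction to a subgroup does not increase $\spa$.
\item[(F2)] A function $f$ vanishes outside a subgroup $V$ iff $\hat f$ is constant on the cosets of the annihilator $V^\perp$. In that case $\spa(f)=[G:V]\,\spa(f|_V)$.
\item[(F3)] If $f\neq0$, then $|\supp f|\cdot\spa(f)\ge|G|$ (the uncertainty principle~\cite{DS}).
\item[(F4)] Group isomorphisms preserve $\spa$. In particular, a function on a product of cyclic groups of pairwise coprime orders is a univariate series.
\end{itemize}

A \emph{partial series} $y$ consists of $m$, $\Omega$ and the observed values. We write $\opt_\R(y)$ and $\opt_\C(y)$ for the least value of $\spa$ over its real and its complex completions. Our upper bounds are for $\opt_\R$ and our lower bounds are for $\opt_\C$, so all results hold over both fields.

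Series are listed entry by entry, so polynomial time allows time polynomial in $m$. Samples of sinusoids are usually irrational. Unless stated otherwise, an observation is therefore given exactly, as an integer combination of the numbers $\cos(2\pi j/m)$. Rational observations are treated in Corollary~\ref{co:noisy} and Theorem~\ref{th:univ}.

\subsection{Convolution Rank and Fourier Sparsity}

If $\spa(x)=s$, then $\mathcal A_k(x)$ is the product of an $m\times s$ matrix of distinct characters, an invertible diagonal matrix and an $s\times k$ Vandermonde matrix with distinct nodes. Hence
\begin{equation}\label{eq:rk}
r_k(x)=\min(k,\spa(x)).
\end{equation}
So $r_k(x)\le r$ is equivalent to $\spa(x)\le r$ for every $k>r$, and we may work with $\spa$ throughout.

\subsection{Functions Supported on Coordinate Subgroups}

The first tool says that a sparse function supported on a union of subgroups is a sum of sparse pieces, with almost no cancellation among their spectra.

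\begin{lemm}[Splitting]\label{le:split}
Let $G=G_1\times\dots\times G_d\times\Lambda$ be a finite abelian group, with elements $(s_1,\dots,s_d,t)$. For $I_1,\dots,I_N\subset\{1,\dots,d\}$, let $V_i=\{(s,t):s_j=0,\ \forall j\in I_i\}$. Suppose that
\[
\prod_{j\in I_i}|G_j|\ge B\quad\forall i,\qquad \prod_{j\in I_i\cap I_{i'}}|G_j|\le\theta B\quad\forall i\ne i'.
\]
If $f$ vanishes outside $\bigcup_iV_i$, then $f=\sum_if_i$, where $f_i$ vanishes outside $V_i$ and $K=\sum_i\spa(f_i|_{V_i})$ satisfies
\[
KB\le3^d\spa(f)\qquad\textrm{and}\qquad KB(1-\theta K)\le\spa(f).
\]
\end{lemm}

The proof applies the anchored decomposition of a multivariate function~\cite{KSWW} with a random anchor, in the spirit of the averaging argument for coboundary expansion~\cite{LM}.

\subsection{Coupled Systems}

It is convenient to pass through a problem with several unknown series, tied together by linear equations.

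\begin{defn}[Coupled System]
A coupled system $\Sigma$ over a group $\Lambda$ has unknowns $g_1,\dots,g_N:\Lambda\to\C$, weights $W_1,\dots,W_N\in\{1,2,4,\dots\}$, and constraints
\[
\sum_i a_{ei}\,g_i(t)=y_e(t),\quad\forall t\in\Omega_e,
\]
with $a_{ei}\in\Z$, $\Omega_e\subset\Lambda$ and $y_e$ real. The cost of a solution is $\sum_iW_i\spa(g_i)$, and $\opt(\Sigma)$ is the least cost. The \emph{matrix size} of $\Sigma$ is the bit length of the matrix $(a_{ei})$. It does not count the sets $\Omega_e$ or the data $y_e$.
\end{defn}

\begin{lemm}[Embedding]\label{le:embed}
Fix $\delta\in(0,1)$. Let $\Sigma$ be a solvable coupled system over $\Z_M$, with $M$ odd, weights at most $W$ and matrix size at most $S$, where $S\ge4$. One can construct a number $B_0>0$ and a partial series $y$ of length
\[
m\le(2MW)^{O(1)}S^{O(\log\log S)},\qquad M\mid m,
\]
in time polynomial in $m$ and the input size, such that:
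\begin{enumerate}
\item every observed value is $0$ or one of the values $y_e(t)$;
\item if $\Sigma$ has a real solution of cost $c$, then $\opt_\R(y)\le(1+\delta)B_0c$;
\item $\opt_\C(y)\ge(1-\delta)B_0\opt(\Sigma)$.
\end{enumerate}
\end{lemm}

Representing the objects of an instance by subgroups, and their incidences by intersections, is an idea used by Hirahara, Oliveira and Santhanam~\cite{HOS} for circuit minimization over $\F_2^n$. There a solution is by definition a union of affine subspaces. Here a completion is an arbitrary sum of characters, and its structure has to be proved.

\subsection{A Gap Problem}

Our source of hardness of approximation is the following theorem of Dinur, Fischer, Kindler, Raz and Safra.

\begin{lemm}[\cite{DFKRS}]\label{le:pcp}
For every $\beta\in(0,1)$ there is a constant $D$ for which the following is NP-hard. Given $n$ quadratic equations over a finite field $\F$ with $\log|\F|=\Theta((\log n)^\beta)$, each involving at most $D$ variables, distinguish the case where they have a common solution from the case where every assignment satisfies at most a fraction $2/|\F|$ of them.
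\end{lemm}

\section{Analysis}\label{sec:main}

\subsection{Main Results}

We begin with arbitrary sampling.

\begin{theo}[Arbitrary Sampling]\label{th:gap}
Fix $\varepsilon\in(0,1)$, and let $\Gamma(m)=2^{(\log m)^{1-\varepsilon}}$. Given a partial series $y$ of length $m$ and a positive integer $r$, it is NP-hard to distinguish
\[
\opt_\R(y)\le r\qquad\textrm{from}\qquad\opt_\C(y)>\Gamma(m)\,r .
\]
The reduction is deterministic. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates Problem~\ref{pb:crm} within the factor $\Gamma(m)$.
\end{theo}

The hard instances can be placed at any polynomial scale of rank, and next to the sampling bound~\eqref{eq:bound}.

\begin{coro}[Near the Sampling Bound]\label{co:dense}
Fix $\gamma\in(0,1)$ and $0<\delta<\min(\gamma,1-\gamma)$. Theorem~\ref{th:gap} holds for instances with
\[
m^{\gamma-\delta}\le r,\qquad\Gamma(m)\,r<m^{\gamma+\delta},\qquad\rho_0\ge1-m^{\delta}/r .
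\]
By~\eqref{eq:rk}, it applies to every kernel size $k\ge m^{\gamma+\delta}$.
\end{coro}

Exact irrational data can be traded for the noise tolerance that is customary in practice.

\begin{coro}[Noisy]\label{co:noisy}
Theorem~\ref{th:gap} holds for rational observations if the equality constraint is replaced by $\|x|_\Omega-y\|_2\le\eta$, where the rational tolerance $\eta>0$ is part of the input.
\end{coro}

Nor is the circular boundary condition essential. For a series $x_0,\dots,x_{2n-2}$, let $\mathcal H(x)=(x_{i+j})_{0\le i,j<n}$ be its square Hankel matrix. Low rank of $\mathcal H(x)$ expresses a short linear recurrence, with arbitrary frequencies, damping and trends.

\begin{coro}[Hankel]\label{co:hankel}
Theorem~\ref{th:gap} holds with $\spa(x)$ replaced by $\rank\mathcal H(x)$. Thus minimum-rank Hankel completion, and by reversing rows Toeplitz completion, of $n\times n$ matrices is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$.
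\end{coro}

The next theorem supplies the converse that is missing from the usual argument: up to a slightly superpolynomial increase in size, the Fourier problem contains the general one.

\begin{theo}[Universality]\label{th:univ}
Fix $\delta\in(0,1)$. Let $Az=b$ be a solvable system with integer entries, $b\ne0$ and bit length at most $S$, where $S\ge4$. Let $s^*$ be the least number of nonzero entries of a real solution. In time $S^{O(\log\log S)}$ one can construct a number $B_1>0$ and a partial series $y$, with all observations in $\{0,1\}$, such that
\[
(1-\delta)B_1s^*\le\opt_\C(y)\le\opt_\R(y)\le(1+\delta)B_1s^*.
\]
If $y$ may instead be a $2\times\dots\times2$ tensor, that is, a partial function on $\Z_2^n$, then time $S^{O(1)}$ suffices.
\end{theo}

Approximating $s^*$ within any constant is NP-hard~\cite{AK}. So for exact $0/1$ observations, a polynomial-time constant-factor approximation would give $\mathrm{NP}\subset\mathrm{DTIME}(n^{O(\log\log n)})$ in the univariate case, and $\mathrm P=\mathrm{NP}$ in the tensor case.

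All of these reductions use intricate sampling sets. The last result needs none.

\begin{theo}[Forecasting]\label{th:forecast}
Fix $\varepsilon\in(0,1)$. Given the first $p$ entries of a series of length $m$ and an integer $r<m/2$, it is NP-hard to distinguish $\opt_\R(y)\le r$ from $\opt_\C(y)>r$. This holds even if $p\ge r+m^{1-\varepsilon}$ and at most two observed entries are nonzero.
\end{theo}

\subsection{Discussions}

\noindent\textbf{Is Forecasting the Worst Case?} For the convex relaxation, the experiments in~\cite{LZ} indicate that forecasting is nearly the worst sampling pattern. For approximating the minimum rank it is not. If the optimum is at most $p/2$, Prony's method finds it. Otherwise, interpolation with at most $p+1$ consecutive frequencies, placed symmetrically about zero, is within a factor $2$ of the optimum. Thus the large gap of Theorem~\ref{th:gap} cannot hold in Theorem~\ref{th:forecast}, and the latter cannot extend to $p\ge2r$, unless $\mathrm P=\mathrm{NP}$.

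\medskip\noindent\textbf{On Tensors.} The convolution matrix of a fiber of a tensor is a submatrix of the convolution matrix of the tensor. Extending a series constantly along new dimensions preserves its convolution rank. So the univariate hardness results pass to tensors of every fixed order.

\section{Mathematical Proofs}\label{sec:proofs}

\subsection{Proof to Lemma~\ref{le:split}}

\begin{proof}
Put $F=\hat f$. By (F2), a function vanishes outside $V_i$ iff its transform does not depend on the frequency coordinates in $I_i$. Splitting the support of $f$ among the $V_i$ in any way gives $F=\sum_iF_i^0$, where $F_i^0$ does not depend on the coordinates in $I_i$.

Choose frequencies $\alpha_j\in\hat G_j$ independently and uniformly. Let $\mathcal E_j$ be the operator that replaces the $j$th argument of a function by $\alpha_j$. These operators commute. For $J\subset\{1,\dots,d\}$, put $\mathcal E_J=\prod_{j\in J}\mathcal E_j$ and
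\[
F_J=\mathcal E_J\prod_{j\notin J}(\mathcal I-\mathcal E_j)F=\sum_{J'\supset J}(-1)^{|J'\setminus J|}\mathcal E_{J'}F .
\]
Then $F=\sum_JF_J$, and $F_J$ does not depend on the coordinates in $J$. For $j\in I_i$ we have $(\mathcal I-\mathcal E_j)F_i^0=0$. Therefore $F_J=0$ unless $J$ contains some $I_i$.

At a uniformly random frequency, $\mathcal E_{J'}F$ evaluates $F$ at a uniformly random frequency. So $\mathbb E|\supp\mathcal E_{J'}F|=\spa(f)$. There are $3^d$ pairs $J\subset J'$, and hence some choice of the $\alpha_j$ gives $\sum_J|\supp F_J|\le3^d\spa(f)$. Assign each nonzero $F_J$ to one index $i$ with $I_i\subset J$, and let $\hat f_i$ be the sum of the terms assigned to $i$. Then $f_i$ vanishes outside $V_i$, and (F2) gives
\[
KB\le\sum_i\spa(f_i)\le3^d\spa(f).
\]

The spectrum of $f_i$ is a disjoint union of $\spa(f_i|_{V_i})$ cosets of $V_i^\perp$, so there are $K$ cosets in all. Each has at least $B$ points, and any two share at most $\theta B$ points. Each coset thus has at least $B(1-\theta K)$ points that lie in no other, and $F$ is nonzero at those points.
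\end{proof}

\subsection{Proof to Lemma~\ref{le:embed}}

\begin{proof}
We prove claim 2 with $(1+\delta)^2$ in place of $1+\delta$, which suffices after replacing $\delta$ by $\delta/3$.

\emph{Step 1: equations with at most three terms.} Discard constraints with zero left side. Compute the remaining linear forms by a circuit whose gates are $g''=-g$, or $g''=-g-g'$ for two distinct nodes $g,g'$. Two negations make a copy, and adding a node to a copy doubles it. So $O(S)$ gates suffice, and each form can have its own output node.

Make every gate a new unknown, with its equation $g+g''=0$ or $g+g'+g''=0$ imposed on all of $\Z_M$. Each original constraint becomes a condition on one output node. Give the gates weight $1$. Their total cost is always $O(SM)$. Multiply the original weights by a power of two $W_0=O(SM/\delta)$, chosen so that this total is at most $\delta W_0$. The new optimum is at least $W_0\opt(\Sigma)$. A real solution of cost $c$ extends to one of cost at most $(1+\delta)W_0c$, because either $c\ge1$ or all nodes vanish.

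\emph{Step 2: unit weights.} Let $W_i$ now denote the current weights, and let $W'$ be the largest. Replace $\Z_M$ by the cyclic group $\Lambda=\Z_M\times\Z_{W'}$. Impose the previous constraints at the points $(t,0)$, and require $g_i(t,t')=0$ whenever $W_i\nmid t'$. Give all unknowns weight $1$.

An old solution yields the new solution $g_i(t)\one[W_i\mid t']$, which has the same cost by (F2). Conversely, (F1) and (F2) show that a new solution satisfies $W_i\spa(g_i(\cdot,0))\le\spa(g_i)$. So the optimum is unchanged.

We have reached a system $\Sigma'$ over $\Lambda$ with $N=O(S)$ unknowns of weight $1$. Different gates involve different sets of unknowns, and the conditions on a single unknown concern disjoint sets of times. We can therefore write $\Sigma'$ with one constraint for each set $e\subset\{1,\dots,N\}$:
\begin{equation}\label{eq:normal}
\sum_{i\in e}g_i(t)=y_e(t),\quad\forall t\in\Omega_e .
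\end{equation}
Here $\Omega_e=\emptyset$ if $|e|>3$, and we set $\Omega_\emptyset=\Lambda$ and $y_\emptyset=0$. Since $\Sigma'$ is solvable, $\opt(\Sigma')\le N|\Lambda|$.

\emph{Step 3: the subgroups.} Let $L$ be the least integer, above a sufficiently large constant depending on $\delta$, such that $2^L\ge N$ and $L^{L/8}\ge N^2|\Lambda|$. Put $d=256L$. The constant is chosen so that, in particular, $L^{L/8}\ge2\cdot3^d/\delta$.

By Chebyshev's estimate, $[L^5,2L^5]$ contains $\Omega(L^5/\log L)$ primes. Some subinterval $[P,P+L^3]$ with integer endpoints thus contains $\Omega(L^3/\log L)$ of them. At most $\log|\Lambda|\le L\log L$ primes divide $|\Lambda|$. So we can choose distinct primes $q_1,\dots,q_d$ in this subinterval that do not divide $|\Lambda|$. Put
\[
Q=\Z_{q_1}\times\dots\times\Z_{q_d},\qquad G=Q\times\Lambda .
\]
The group $G$ is cyclic. Its order $m$ obeys the stated bound, since
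\[
\log|Q|=O(L\log L)=O(\log S\log\log S+\log|\Lambda|).
\]

Next choose $N$ words in $\{1,\dots,256\}^L$, any two of which agree in at most $L/4$ positions. This can be done greedily: each word excludes at most $2^L256^{3L/4}=256^L/2^L$ words, and $N\le2^L$. Identify the $d$ coordinates with pairs (position, letter). The words become sets $I_1,\dots,I_N$ of size $L$ with $|I_i\cap I_{i'}|\le L/4$. Let
\[
U_i=\{s\in Q:s_j=0,\ \forall j\in I_i\},\qquad V_i=U_i\times\Lambda,\qquad B=P^L,\qquad\theta=P^{-L/4}.
\]
The index of $U_i$ lies between $B$ and $(1+L^{-2})^LB\le(1+\delta)B$. As $(2P)^{L/4}\le\theta B$, the hypotheses of Lemma~\ref{le:split} on the subgroups hold. The choice of $L$ also gives
\begin{equation}\label{eq:small}
2\cdot3^dN^2|\Lambda|\,\theta\le\delta .
\end{equation}

\emph{Step 4: the partial series.} For $s\in Q$, let $e(s)=\{i:s\in U_i\}$. Define
\[
\Omega=\{(s,t):t\in\Omega_{e(s)}\},\qquad y(s,t)=y_{e(s)}(t),\qquad B_0=W_0B .
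\]
Claim 1 and the running time are clear. If $(g_i)$ solves~\eqref{eq:normal}, then
\[
f(s,t)=\sum_i\one_{U_i}(s)\,g_i(t)
\]
is a completion with $\spa(f)\le(1+\delta)B\sum_i\spa(g_i)$. It is real if the $g_i$ are. This proves claim 2.

\emph{Step 5: from a completion to a solution.} Let $f$ be a complex completion. For claim 3 we may assume $\spa(f)\le B\opt(\Sigma')\le BN|\Lambda|$. The constraint for $e=\emptyset$ says that $f$ vanishes outside $\bigcup_iV_i$. Take $f_i$ and $K$ from Lemma~\ref{le:split}. Then $K\le3^dN|\Lambda|$, so~\eqref{eq:small} yields
\begin{equation}\label{eq:K}
(K+1)N\theta\le\delta<1\qquad\textrm{and}\qquad\spa(f)\ge(1-\delta)BK .
\end{equation}

We claim that $g_i(t)=f_i(0,t)$ solves~\eqref{eq:normal}. Fix $e$ with $1\le|e|\le3$, and fix $t\in\Omega_e$. On the group $U_e=\bigcap_{i\in e}U_i$ consider
\[
\phi(s)=\sum_{i\in e}f_i(s,t)-y_e(t).
\]
Each $f_i$ with $i\in e$ is a combination of $\spa(f_i|_{V_i})$ characters on $V_i\supset U_e\times\Lambda$. Hence $\spa(\phi)\le K+1$.

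If $e(s)=e$, then $\phi(s)=f(s,t)-y(s,t)=0$. So $\phi$ is supported on the union of the subgroups $U_e\cap U_{i'}$ with $i'\notin e$. For such $i'$, the set $I_{i'}$ has at least $L-3L/4$ elements outside $\bigcup_{i\in e}I_i$, which gives $|U_e\cap U_{i'}|\le\theta|U_e|$. Therefore
\[
|\supp\phi|\cdot\spa(\phi)\le(K+1)N\theta|U_e|<|U_e| .
\]
By (F3), $\phi$ vanishes identically. In particular $\phi(0)=0$, as claimed.

By (F1), this solution costs at most $K$. Thus $K\ge\opt(\Sigma')\ge W_0\opt(\Sigma)$, and~\eqref{eq:K} proves claim 3.
\end{proof}

\subsection{Proof to Theorem~\ref{th:gap}}

A matrix of polynomial size would make the length in Lemma~\ref{le:embed} superpolynomial. We therefore store only the possible \emph{forms} of the equations in the matrix, and store the names of their variables as frequencies in the data. The following lemma lets the cost count names.

\begin{lemm}\label{le:slab}
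Let $\Lambda=\Z_{q_1}\times\dots\times\Z_{q_D}$ with $2w\le q_j\le4w$ for all $j$, and let
\[
T_j=\{t\in\Lambda:0\le t_{j'}<w,\ \forall j'\ne j\}.
\]
Let $g:\Lambda\to\C$ and $u\in\Z_{q_j}$. If the spectrum of $g$ has no point with $\xi_j=u$, then neither does that of $\one_{T_j}g$. If it has such a point and $\spa(g)\le w$, then the spectrum of $\one_{T_j}g$ has at least $w^{D-1}$ such points.
\end{lemm}

\begin{proof}
Write $g(t)=\sum_ue^{2\pi\mathrm iut_j/q_j}g_u(t')$, where $t'$ collects the other coordinates. Multiplication by $\one_{T_j}$ truncates each $g_u$ to the box $\{0,\dots,w-1\}^{D-1}$. This gives the first claim.

For the second, $g_u(t')=\sum_zc_zz^{t'}$ in multi-index notation, with between $1$ and $w$ distinct points $z\in\C^{D-1}$ and all $c_z\ne0$. A product of at most $w-1$ affine functions vanishes at all of these points but one. Pairing its coefficients with the values of $g_u$ shows that $g_u$ is not identically zero on the box. The transform of the truncation is then a nonzero polynomial, of degree less than $w$ in each variable, evaluated on a grid with sides $q_{j'}$. It is nonzero at no fewer than $\prod_{j'\ne j}(q_{j'}-w)\ge w^{D-1}$ grid points.
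\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Take an instance of Lemma~\ref{le:pcp} with $1-\varepsilon<\beta<1$ and $n$ large. Implied constants may depend on $D$. After adding dummy variables, each equation $e$ has an ordered tuple $(u_{e1},\dots,u_{eD})$ of exactly $D\ge2$ distinct variables. We may assume that each equation is satisfiable on its own, since otherwise the answer is known. Name the variables that occur by integers in $\{1,\dots,Dn\}$.

Let $\omega(u)$ be the least power of two that is at least the number of equations containing $u$. Then $\sum_u\omega(u)\le2Dn$. The \emph{type} of $e$ consists of its quadratic polynomial, written in $D$ formal arguments, and the tuple $(\omega(u_{e1}),\dots,\omega(u_{eD}))$. A \emph{local solution} is a pair $(\tau,a)$, where $\tau$ is a type that occurs and $a\in\F^D$ satisfies its equation. The number $R$ of local solutions is at most $(|\F|\log n)^{O(1)}$. We index them by $i=0,\dots,R-1$.

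\emph{The system.} Put $w=n^2$ and $U=Rw^{D-1}$. Choose distinct primes $q_1,\dots,q_D\in[2w,4w]$, and let $\Lambda$ and $T_j$ be as in Lemma~\ref{le:slab}. The group $\Lambda$ is cyclic of odd order $M=n^{O(1)}$. Associate with equation $e$ the frequency $\xi_e=(u_{e1},\dots,u_{eD})$ and the real function $c_e=\chi_{\xi_e}+\chi_{-\xi_e}$. There are two kinds of unknowns.

First, each local solution $i=(\tau,a)$ has an unknown $g_i=g_{\tau,a}$, whose weight is the power of two in $[U,2U)$. For every type $\tau$ we require
\begin{equation}\label{eq:type}
\sum_ag_{\tau,a}=\sum_{e\textrm{ of type }\tau}c_e\qquad\textrm{on }\Lambda .
\end{equation}

Second, consider a position $j$, a value $b\in\F$ and a power of two $\omega\le2n$. Let $C(j,b,\omega)$ be the set of local solutions $(\tau,a)$ such that $a_j=b$ and the $j$th weight recorded in $\tau$ is $\omega$. For $l=1,\dots,2R$ there is an unknown of weight $\omega$, required to satisfy
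\begin{equation}\label{eq:h}
h_{j,b,\omega,l}=\one_{T_j}\sum_{i\in C(j,b,\omega)}l^{\,i}g_i .
\end{equation}
This is one linear constraint on $T_j$ and another on its complement.

The resulting system $\Sigma$ is solvable, because every type has a local solution. Its weights are $n^{O(1)}$. Its matrix size is $S=(|\F|\log n)^{O(1)}=2^{O((\log n)^\beta)}$, so that $S^{O(\log\log S)}=n^{o(1)}$. Lemma~\ref{le:embed}, with $\delta=1/2$, thus converts $\Sigma$ in polynomial time into a partial series of length $m=n^{O(1)}$.

\emph{Satisfiable case.} Fix a common solution of the equations. Let $g_{\tau,a}$ be the sum of $c_e$ over the equations of type $\tau$ whose variables receive the values $a$. Define the other unknowns by~\eqref{eq:h}. This is a real solution, and the $g_i$ cost at most $4Un$ in total.

By Lemma~\ref{le:slab}, every frequency of $h_{j,b,\omega,l}$ has $\xi_j=\pm u$ for some variable $u$ with value $b$ and $\omega(u)=\omega$. These unknowns therefore cost at most
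\[
D\cdot2R\cdot2(4w)^{D-1}\sum_u\omega(u)=O(Un).
\]
So the total cost is at most $C_1Un$, for an explicit constant $C_1$.

\emph{Unsatisfiable case.} Consider any complex solution, and write its cost as $\kappa Un$. We show that $\kappa=\Omega(|\F|^{1/D})$. We may assume $\kappa\le n$. Then $\sum_i\spa(g_i)\le\kappa n\le w$.

For a variable $u$, let $A(u)$ be the set of $b\in\F$ for which there exist $j$, $i\in C(j,b,\omega(u))$ and $\xi$ with $\xi_j=u$ and $\hat g_i(\xi)\ne0$. For each $b\in A(u)$ fix such $j$ and $\xi$. The expression $\sum_{i\in C(j,b,\omega(u))}l^{\,i}\hat g_i(\xi)$ is a nonzero polynomial in $l$ of degree less than $R$. So it is nonzero for at least $R$ of the values $l=1,\dots,2R$. For each of them, Lemma~\ref{le:slab} gives $w^{D-1}$ frequencies of $h_{j,b,\omega(u),l}$ with $j$th coordinate $u$.

The pair $(u,b)$ thus accounts for a cost of at least $\omega(u)U$. Different pairs are charged to different unknowns or to different frequencies. It follows that
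\[
\sum_e\sum_{j=1}^D|A(u_{ej})|\le\sum_u\omega(u)|A(u)|\le\kappa n .
\]
Hence at least half of the equations have $|A(u_{ej})|\le2\kappa$ for all $j$.

Let $e$ have type $\tau$. The right side of~\eqref{eq:type} has a positive Fourier coefficient at $\xi_e$. So $\hat g_{\tau,a}(\xi_e)\ne0$ for some $a$. This $a$ satisfies $e$, and $a_j\in A(u_{ej})$ for all $j$. Now give each variable $u$ an independent uniform value from $A(u)$. The expected fraction of satisfied equations is at least $\frac12(2\kappa)^{-D}$. It is also at most $2/|\F|$, and so $\kappa\ge\frac12(|\F|/4)^{1/D}$.

\emph{The gap.} Put $r=\lceil\frac32B_0C_1Un\rceil$. By Lemma~\ref{le:embed}, $\opt_\R(y)\le r$ in the first case, and $\opt_\C(y)=\Omega(|\F|^{1/D})\,r$ in the second. Since $m=n^{O(1)}$ and $\beta>1-\varepsilon$, this ratio exceeds $\Gamma(m)$ for large $n$.
\end{proof}

\subsection{Proofs to the Corollaries}

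A polynomial increase in length is absorbed by applying Theorem~\ref{th:gap} with $\varepsilon/2$ in place of $\varepsilon$. We do so without further comment.

\begin{proof}[Proof of Corollary~\ref{co:dense}]
Start with an instance $(y_0,r_0)$ of length $m_0$. We may assume that its upper threshold is less than $m_0$, since otherwise the second case is impossible. For a large constant $C$, choose distinct primes $\ell_1=\Theta(m_0^{C\gamma})$ and $\ell_2=\Theta(m_0^{C(1-\gamma)})$, both larger than $m_0$. On $\Z_{m_0}\times\Z_{\ell_1}\times\Z_{\ell_2}$, observe $0$ at $(t,t_1,t_2)$ whenever $t_1\ne0$, and observe $y_0(t)$ at $(t,0,t_2)$ whenever $y_0(t)$ is known.

A completion $x$ of $y_0$ gives the completion $x(t)\one[t_1=0]$, with $\ell_1\spa(x)$ frequencies. Conversely, every completion has this form on the subgroup $t_2=0$. By (F1), both optima are multiplied by exactly $\ell_1$. Put $r=\ell_1r_0$ and $m=m_0\ell_1\ell_2$. Then
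\[
\ell_1\le r,\qquad\Gamma(m)\,r<m_0\ell_1,\qquad1-\rho_0\le1/\ell_1\le m_0/r .
\]
These imply the stated bounds when $C$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:noisy}]
In the instances above, each observation is a sum of at most $m$ roots of unity of order dividing $m$. Let $T$ be a set of characters whose restrictions to $\Omega$ do not span $y$. Take a basis among these restrictions, append the column $y$, and choose rows giving a nonzero maximal minor $\Delta$.

The number $\Delta$ is an algebraic integer of degree at most $m$, and its conjugates have modulus at most $m\cdot m!$. Since its norm is a nonzero integer, $|\Delta|\ge(m\cdot m!)^{-m}$. Subtracting a vector $v$ in the span of $T$ from the last column leaves $\Delta$ unchanged, so $|\Delta|\le m!\,\|y-v\|_2$. Hence $\|y-v\|_2\ge3\eta$, where $\eta=\frac13(m\cdot m!)^{-m-1}$.

Round $y$ to a rational vector $y'$ with $\|y-y'\|_2\le\eta$. This takes polynomially many bits. Every exact completion of $y$ is feasible for $(y',\eta)$. Conversely, a series feasible for $(y',\eta)$ is within $2\eta$ of $y$ on $\Omega$. So the characters in its spectrum span $y$, and there are at least $\opt_\C(y)$ of them.
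\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:hankel}]
Repeat the partial series periodically up to length $m'=2m(m+2)+1$. A completion $x$ of the original extends periodically to one of Hankel rank at most $\spa(x)$. It remains to show that a completion $x'$ of Hankel rank $R\le m$ yields a completion of the original with at most $R$ frequencies.

We use the classical structure theorem for rank-deficient Hankel matrices (see~\cite{HR} or~\cite[Theorem 3.2]{GU}). It gives nonzero numbers $z$ and nonzero polynomials $P_z$, with $\sum_z(1+\deg P_z)\le R$, such that
\[
x'_t=\sum_zP_z(t)z^t\qquad\textrm{for }R\le t<m'-R .
\]
Fix $t\in\Omega$ with $0\le t<m$. The function
\[
j\mapsto\sum_zP_z(t+jm)\,z^t(z^m)^j-y(t)
\]
is an exponential polynomial of order at most $m+1$, and it vanishes for $j=1,\dots,m+1$. So it vanishes identically, and so does its component with base $1$. That is, $\sum_{z^m=1}P_z(t+jm)z^t=y(t)$ as polynomials in $j$. Substituting $j=-t/m$ shows that $x(t)=\sum_{z^m=1}P_z(0)z^t$ completes $y$. Clearly $\spa(x)\le R$.
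\end{proof}

\subsection{Proof to Theorem~\ref{th:univ}}

\begin{proof}
Take the coupled system over the trivial group with constraints $Az-bz_0=0$ and $z_0=1$. Give $z_0$ weight $1$, and give the entries of $z$ a constant weight $W\ge3/\delta$ that is a power of two. Since $A$ and $b$ are real, taking real parts of a solution does not increase its cost. So the optimum is $Ws^*+1$, and a real solution attains it. Lemma~\ref{le:embed}, applied with $\delta/3$, gives the first claim with $B_1=WB_0$.

For the second claim, note that coprimality was used in that lemma only to make $G$ cyclic. In Step 2, use $\Z_2^{\log W'}$ and any subgroup of index $W_i$. In Step 3, replace each $\Z_{q_j}$ by $\Z_2^c$, where $P=2^c$ is a constant with $P^{1/8}\ge2\cdot3^{256}/\delta$, and take $L=\lceil\log(N^2|\Lambda|)\rceil$. Then~\eqref{eq:small} holds and the rest of the proof is unchanged. The size of the tensor is $P^{256L}|\Lambda|=S^{O(1)}$.
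\end{proof}

\subsection{Proof to Theorem~\ref{th:forecast}}

We first show that subset sum remains hard when the available numbers are \emph{all} the roots of unity of a given order. Let $\mu_m$ denote the group of $m$th roots of unity. The reduction passes through covering points by axis-parallel lines, a problem studied in~\cite{HM}, and uses Poljak's double subdivision of edges~\cite{Pol}.

\begin{lemm}\label{le:subset}
Given $m_0$ in unary, an integer $0<r_0<m_0/2$ and a real sum $\sigma$ of elements of $\mu_{m_0}$, it is NP-hard to distinguish the following cases: some $r_0$-element subset of $\mu_{m_0}$ that is closed under conjugation has sum $\sigma$; no $r_0$-element subset of $\mu_{m_0}$ has sum $\sigma$.
\end{lemm}

\begin{proof}
We reduce from Vertex Cover. Take a simple graph with $E\ge1$ edges and a target $\kappa$, at most the number of vertices. Form two disjoint copies of the graph, with each edge oriented oppositely in the two copies. Number all vertices, and separately all arcs, by consecutive positive integers. Put $K_0=4(\kappa+E)$, and let $X$ be an integer of polynomial size that exceeds $K_0$, all these numbers, and a large constant.

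By Chebyshev's estimate and the pigeonhole principle, there are primes $q_1<q_2<q_3\le q_1+X^2$ in $[X^4,2X^4]$. Put $m_0=q_1q_2q_3$. Identify $\xi\in\Z_{q_1}\times\Z_{q_2}\times\Z_{q_3}$ with $z_\xi=\exp(2\pi\mathrm i\sum_j\xi_j/q_j)\in\mu_{m_0}$. The numbers $z_\xi$ sum to zero along each axis-parallel line.

For every arc $e=(u\to v)$ take the three points
\[
(e,u,u),\qquad(e,u,v),\qquad(e,v,v).
\]
Let $C$ consist of these points and their negatives, so that $|C|=12E$. Define
\[
\sigma=-\sum_{\xi\in C}z_\xi,\qquad r_0=4\kappa q_1+2E(q_2+q_3)-12E .
\]

The only axis-parallel lines that can contain two points of $C$ are the vertex lines $(\ast,u,u)$, the arc lines $(e,u,\ast)$ and $(e,\ast,v)$, and their negatives. Any cover of $C$ by lines can therefore be changed, without increasing its size, to use only these. It then splits into four parts, according to copy and sign. In each part, every arc needs one of its two lines, and it needs both if neither of its vertex lines is chosen. Trading the second arc line for a vertex line produces a vertex cover. Consequently, if $K_0$ lines cover $C$, the graph has a vertex cover of size at most $\kappa$.

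Suppose that such a vertex cover exists. Enlarge it to size exactly $\kappa$, and designate for each edge an endpoint in it. In both copies, choose the vertex lines of the cover. For an arc $e=(u\to v)$, choose $(e,\ast,v)$ if $u$ is designated, and $(e,u,\ast)$ otherwise. Add the negatives of all chosen lines. Because of the opposite orientations, we obtain $4\kappa$, $2E$ and $2E$ lines in the three directions. They cover $C$, they meet only at points of $C$, and no three of them meet. So the sum of their indicators minus $\one_C$ is the indicator of a set $T_0=-T_0$. This set has $r_0$ elements and sum $\sigma$.

Conversely, let $T_0$ be any $r_0$-element set with sum $\sigma$. Define $f$ on $\Z_{m_0}$ by
\[
f(t)=\sum_\xi(\one_{T_0}+\one_C)(\xi)\,z_\xi^t .
\]
Then $f(1)=0$. The coefficients are integers, so Galois conjugation gives $f(t)=0$ for all $t$ coprime to $m_0$. Thus $f$ vanishes outside the three subgroups $\{t:q_j\mid t\}$. Moreover,
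\[
\spa(f)\le r_0+|C|\le K_0q_3\le K_0q_1+X^3 .
\]
Apply Lemma~\ref{le:split} with $d=3$, $I_i=\{i\}$, $B=q_1$ and $\theta=1/q_1$. The spectrum of $f$, which contains $C$, is covered by $K$ axis-parallel lines. The first inequality of that lemma gives $K\le27X$. The second then gives
\[
Kq_1\le K_0q_1+X^3+(27X)^2<(K_0+1)q_1 .
\]
So $K\le K_0$, and the graph has a vertex cover of size at most $\kappa$.
\end{proof}

It remains to turn the subset sum into a history. This step follows the known link between Reed--Solomon decoding and power sums~\cite{GGG}.

\begin{proof}[Proof of Theorem~\ref{th:forecast}]
Take an instance of Lemma~\ref{le:subset} and a prime $\ell\ge m_0^{1/\varepsilon}$ of polynomial size. Put
\[
m=\ell m_0,\qquad r=\ell r_0,\qquad p=r+\ell .
\]
Then $r<m/2$ and $p-r\ge m^{1-\varepsilon}$. Let the history be zero except for $y(r-1)=1$ and $y(p-1)=\sigma$.

Let $T\subset\mu_m$ have $r$ elements. Exactly one combination of the series $(z^t)_t$, $z\in T$, starts with $r-1$ zeros followed by a one. It is real if $T$ is closed under conjugation. By the linear recurrence it satisfies, its entries from position $r-1$ on are the coefficients of
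\[
\prod_{z\in T}(1-zY)^{-1}=\exp\Big(\sum_{j\ge1}\pi_jY^j/j\Big),\qquad\pi_j=\sum_{z\in T}z^j .
\]
It therefore matches the history iff
\begin{equation}\label{eq:power}
\pi_1=\dots=\pi_{\ell-1}=0\qquad\textrm{and}\qquad\pi_\ell=\ell\sigma .
\end{equation}

If $T_0\subset\mu_{m_0}$ has $r_0$ elements, has sum $\sigma$ and is closed under conjugation, then $T=\{z:z^\ell\in T_0\}$ satisfies~\eqref{eq:power}. Hence $\opt_\R(y)\le r$.

Conversely, suppose that $\opt_\C(y)\le r$. Enlarge the spectrum of an optimal completion to an $r$-element set $T$, which must satisfy~\eqref{eq:power}. Let $\ell\nmid j$. Modulo $m$, the integer $j$ is a unit multiple of $\gcd(j,m)$, and $\gcd(j,m)\le m_0<\ell$. So $\pi_j$ is a Galois conjugate of a vanishing power sum, and $\pi_j=0$. By (F2), $T$ is a union of cosets of $\mu_\ell$. The $\ell$th powers of its elements form an $r_0$-element subset of $\mu_{m_0}$ with sum $\pi_\ell/\ell=\sigma$.
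\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

We have answered Question~\ref{q}. Convolution rank minimization is NP-hard for univariate series, and it stays so for approximate solutions, for sampling within a factor $m^\delta$ of the bound~\eqref{eq:bound}, and for exact forecasting. Under arbitrary sampling the reason is that a sampling set can simulate any system of linear equations.

The results are worst-case statements, and they have three limits. First, the lengths are chosen by the reductions and have several prime factors, so nothing is claimed for primes or powers of two. Second, the tolerance in Corollary~\ref{co:noisy} is exponentially small, and for exact $0/1$ observations the univariate reduction takes time $n^{O(\log\log n)}$. Third, we do not reach a factor $m^c$. Our construction uses one subgroup for each unknown, and $\Z_m$ has only $m^{O(1/\log\log m)}$ subgroups. It would be interesting to know whether this reflects an algorithm, that is, whether the univariate problem can be approximated within $m^{o(1)}$ in polynomial time.

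\end{document}
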